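# Asymptotically Sharp Limits on the Allocation Gain of Softmax Routing in Binary Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback-guided router can outperform both a source anchor tuned for each regime and every fixed mixture of corrections. The existing construction, for FORTA, certifies a classification gain of about .005. This work determines how large the gain can be for binary labels and stationary regimes. With two equally weighted regimes it is at most $1/2$, and FORTA's three-candidate configuration attains more than .49. With $M\to\infty$ candidates and unrestricted numbers of regimes, the largest gain of the softmax macro-F1 router is $1-(1+o(1))\delta$, where $(1-\gamma)(M^\delta-1)(e^{\beta\delta}-1)=1$. Here $\beta\ge1$ is the score scale and $\gamma<1$ is a fixed prior share. The formula holds for sampled scores with fixed $\beta$, and for exact scores with $\beta\le M^{o(1)}$. For fixed $\beta$, $\delta\sim\ln\ln M/\ln M$. The upper bound permits arbitrary candidates, and source-anchored logistic regression attains it. With fixed $\beta$, exact scores, and balanced labels, the same threshold governs failure: every candidate and every fixed mixture can have risk at most $(1+o(1))\delta$ while the routed risk tends to one.

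## 1 Introduction

A correction set offers several predictions for each input. A router reweights them as labels arrive. Two simpler policies compete with it. One uses the best single correction in each target regime. The other uses one mixture in all regimes. The *allocation gain* is the amount by which the routed risk falls below the better of these policies.

FORTA (Anonymous, 2027, Theorem 5.2) proves that this gain can be positive. Its computer-certified construction has routed risk below .219737, against .225 for per-regime anchor tuning and .30 for fixed pooling. The construction needs a positive floor on the anchor strength. It leaves open whether the small gain reflects the example, the anchored corrections, or the router.

We first keep FORTA's strengths, prior, and routing constants. A different pair of regimes raises the gain above .49, without an anchoring floor. No pair of regimes gives more than $1/2$.

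We then allow many candidates and regimes. Freely chosen weights for each regime can gain up to $1-1/M$. The softmax router has a lower limit. Under the score conditions stated in the abstract, its largest gain is $1-(1+o(1))\delta$, where

$$(1-\gamma)\,(M^{\delta}-1)\,(e^{\beta\delta}-1)=1. \tag{1}$$

The score scale $\beta$ and the logarithm of the number of candidates enter symmetrically.

The reason is a conflict between the two comparisons. A gain near one requires every candidate to score poorly. The softmax then has limited room to move away from its prior. Whenever such a move yields a correct prediction, a random sparse pool is also correct with a certain minimum probability. A random-walk identity bounds this probability. The same identity shows that a matching construction defeats every fixed pool. The argument also gives sharp bounds for input-dependent gates with bounded weight ratios, and for the harm that routing with exact scores can cause.

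## 2 Related Work

**Routing and fixed ensembles.** Expert tracking bounds the loss of a router relative to a changing expert (Herbster & Warmuth, 1998). Bause et al. (2026) compare routing with optimal fixed ensembles under Brier loss in specialist models. He et al. (2026) give approximation bounds for softmax gates, and Lotfi et al. (2026) compare routing and ensembling empirically. FORTA is the closest work and supplies our router and comparators. We know of no earlier matching bounds for its simultaneous comparison.

**Anchoring paths.** Bellec & Yang (2020) show that aggregation matches the best Tikhonov strength in Gaussian regression, up to a constant multiple of the noise variance. Classification paths can be much less regular (Gärtner et al., 2012). A small mass of examples can also control a convex surrogate while contributing little classification error (Long & Servedio, 2010). We use this effect to prescribe an entire anchored logistic path.

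**Sparse votes and random walks.** Sampling a few voters from an ensemble is a standard device in margin theory (Schapire et al., 1998). There the sample size is chosen to reproduce the vote. Here it is spread over all scales to exploit deviations from the vote. The analysis uses the identity of Sparre Andersen (1954) and Spitzer (1956). The random-walk facts are classical. Their application to allocation is our contribution.

## 3 Problem: The Largest Allocation Gain

An *instance* has finitely many equally weighted regimes $r$. Each is a law $P_r$ of features $Z$ and a label $Y\in\{0,1\}$, and gives both labels positive probability. Each regime has $M\ge2$ candidates $p_k^r(Z)\in[0,1]$. A pool $q\in\Delta_M$ predicts one when $\sum_kq_kp_k^r(Z)\ge1/2$. Write $R_r$ for classification risk, and define

$$R^*_{\rm single}=\mathbb E_r\min_kR_r(p_k^r),\qquad R^*_{\rm fixed}=\inf_{q\in\Delta_M}\mathbb E_rR_r\Big(\sum_kq_kp_k^r\Big).$$

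The router has a positive prior $\pi$, score scale $\beta\ge1$, and prior share $\gamma\in[0,1)$:

$$\widehat q=(1-\gamma)\,\mathrm{softmax}(\ln\pi+\beta\widehat F)+\gamma\pi. \tag{2}$$

Here $\widehat F_k$ is candidate $k$'s F1, averaged over the true classes with positive mass in its confusion matrix. *Exact scores* use the population matrix. *Sampled scores* use i.i.d. examples from $P_r$, shared by all candidates and independent of the current example. These examples carry deterministic weights $\nu_1,\nu_2,\ldots\ge0$ summing to one. This covers discounted, sparse, and delayed feedback within a stationary regime. Let $U$ be the expected routed risk, averaged over regimes.

An instance is *anchored* if $p_k^r=p^r_{\lambda_k}$ for distinct strengths $\lambda_k\in(0,\infty]$, where $p_\lambda^r(z)=\sigma(z^\top w_\lambda^r)$ and

$$w_\lambda^r=\arg\min_w\Big\{\mathbb E_{P_r}\,\ell_{\rm ce}(\sigma(w^\top Z),Y)+\frac\lambda2(w-w_0)^\top A(w-w_0)\Big\}. \tag{3}$$

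The source has $Z\sim N(0,A)$ with $A\succ0$, and $Y\mid Z\sim\mathrm{Bernoulli}(\sigma(w_0^\top Z))$. It is retained as $\lambda_0=\infty$. The scalar oracle and the gain are

$$R^*_{\rm scalar}=\mathbb E_r\inf_\lambda R_r(p^r_\lambda),\qquad G=\min\{R^*_{\rm scalar},R^*_{\rm fixed}\}-U.$$

The infimum covers all positive strengths, and $\lambda=0$ when its minimizer is unique. Since $R^*_{\rm scalar}\le R^*_{\rm single}$, upper bounds stated with $R^*_{\rm single}$ also bound $G$, with or without an anchoring floor.

The *FORTA configuration* has strengths $(\infty,.02,3)$, $\pi=(.08,.46,.46)$, $\beta=32$, and $\gamma=.02$. Its sampled scores use three labels per release, discount .98, and at least 500 releases. Thus $\sum_i\nu_i^2<1/296$.

## 4 Margin Tables: From Correction Sets to Random Walks

Candidate $k$ has margin $s_k=(2Y-1)(p_k^r(Z)-1/2)$. A pool is correct if $q^\top s>0$ and wrong if $q^\top s<0$.

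A *table* specifies, for each regime, a finitely supported law of $(s,Y)$. We require $0<|s_k|<1/2$ and positive probability for both labels. A table determines all confusion matrices, so the router can be run on it. Probabilities without a regime subscript average over regimes.

### 4.1 Why anchoring does not restrict the gain

**Proposition 4.1** (Realization along one anchoring path). *Fix a table, distinct strengths including $\infty$, a router (2), and $\epsilon>0$. There is an anchored instance in $\mathbb R^{2M}$ whose regimes differ pairwise in both $P(Z)$ and $P(Y\mid Z)$, with the following properties. Probabilities involving $s$ refer to the table.*

*(a) Outside a set of mass at most $\epsilon$, each regime follows the table, up to sign-preserving margin changes of at most $\epsilon$. Balanced labels remain balanced.*

*(b) $R^*_{\rm scalar}\ge1-\mathbb E_r\max_kP_r(s_k>0)-\epsilon$.*

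*(c) Every fixed pool has risk between $\min_qP(q^\top s<0)-\epsilon$ and $\max_qP(q^\top s\le0)+\epsilon$.*

*(d) The routed risk lies between $P(\widehat q^\top s<0)-\epsilon$ and $P(\widehat q^\top s\le0)+\epsilon$.*

*Suppose further that $\nu$ is the stationary weighting for $m$ labels per batch and a discount $\rho\in(0,1)$. Fix a finite delay $d$. Let the regimes cycle in segments of $D$ batches, and let every correction minimize the empirical version of (3) on the latest $W$ released labels. For a suitable $W$ and all large $D$, the bounds in (c) and (d) hold for every limit point of the time-averaged risks.*

Part (b) says that intermediate strengths give the scalar oracle almost nothing beyond the chosen candidates. It therefore suffices to construct tables. Appendix A.1 gives the proof.

### 4.2 Why harmonic sizes appear on both sides

Let $h_N=\sum_{n\le N}1/n$. Draw $n\in\{1,\ldots,N\}$ with probability $1/(nh_N)$. Then draw $n$ candidates uniformly with replacement. The *harmonic pool* $Q$ weights candidate $k$ in proportion to $\pi_k$ times its number of draws. Write $s^\pm$ for coordinatewise positive and negative parts.

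**Lemma 4.2** (A random pool for every margin vector). *If $t>0$, $s\ne0$, and $\pi^\top s^-\le(1+t)\pi^\top s^+$, then*

$$P(Q^\top s>0)\ge\frac{\ln(1+1/t)-M(1+2/t)^2/N}{h_N}. \tag{4}$$

For moderate $t$ and $N$ slightly larger than $M$, the bound is about $\ln(1+1/t)/\ln M$. The next lemma matches it. Its construction gives a harmonic size to the set of correct candidates.

**Lemma 4.3** (A table for every fixed pool). *Let an integer $L\ge2$ and reals $t>0$, $\Omega\ge1+t$, $\xi\in(0,1)$ depend on $M$, with $L,1/t,\Omega,1/\xi\le M^{o(1)}$. For large $M$ there is a table with $M^2$ regimes and fair labels independent of the margins. Each regime has a candidate set $J$, and the following hold.*

*(a) Every example has exactly $|J|/L$ correct candidates, all in $J$. Each member of $J$ has accuracy $1/L$.*

*(b) Every fixed $q$ satisfies $P(q^\top s\ge0)\le(1+o(1))\ln(1+1/t)/\ln M+\xi$.*

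*(c) In regime $r$, let $\omega\in[1,\Omega]^M$ equal one outside $J$, with $(1-\gamma)|J|^{-1}\sum_{k\in J}(\omega_k-1)\ge t$. Then $q_k=(1-\gamma)\omega_k/\sum_j\omega_j+\gamma/M$ satisfies $P_r(q^\top s\le0)\le\xi$.*

Appendix A.2 proves both lemmas.

## 5 Analysis: Largest Gains and Losses

Three questions remain. How much can FORTA's own configuration gain? What changes with more candidates and regimes? How much can the same router lose?

### 5.1 How much can two regimes give?

**Theorem 5.1** (Gain with two regimes). *Every two-regime instance satisfies $R^*_{\rm fixed}-U\le1/2$. For the FORTA configuration, there is a two-regime anchored instance in $\mathbb R^6$ with*

$$U<.0096,\qquad R^*_{\rm scalar}>.4999,\qquad R^*_{\rm fixed}>.4999.$$

The supremum of the gain in FORTA's setting therefore lies in $(.49,.5]$. The table has two examples per regime. Appendix A.3 gives the calculation.

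### 5.2 When the router becomes the constraint

**Theorem 5.2** (Largest gain of softmax routing). *Fix $\gamma\in[0,1)$ and let $M\to\infty$. Assume either (i) sampled scores with fixed $\beta\ge1$ and any weights $\nu$, or (ii) exact scores with $\beta\ge1$ and $\ln\beta=o(\ln M)$. Let $\delta>0$ solve (1). Uniformly over instances and priors,*

$$\min\{R^*_{\rm single},R^*_{\rm fixed}\}-U\le1-(1-o(1))\delta. \tag{5}$$

*Conversely, take the uniform prior and any distinct strengths including $\infty$. There are anchored instances in $\mathbb R^{2M}$ with $M^2$ regimes such that*

$$U=o(\delta),\qquad \min\{R^*_{\rm scalar},R^*_{\rm fixed}\}\ge1-(1+o(1))\delta. \tag{6}$$

**Reading the formula.** Equation (1) gives

$$\delta\sim\frac{\ln((\ln M)/\beta)}{\ln M}\quad\text{if }\beta=o(\ln M),\qquad \delta\sim\frac{\ln(\beta/\ln M)}{\beta}\quad\text{if }\ln M=o(\beta).$$

For $\beta=\ln M$ and $\gamma=0$, it gives $\delta=1/\log_2M$. At FORTA's fixed routing constants, the largest gain is $1-(1+o(1))\ln\ln M/\ln M$. This expression does not depend on the amount of scoring feedback. By Proposition 4.1, the constructions with discounted scores also work with learned heads, delayed labels, and sufficiently long segments.

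**Proposition 5.3** (Unrestricted weights). *If (2) is replaced by an arbitrary weight vector for each regime, the supremum of $G$ over anchored instances with $M$ candidates is $1-1/M$.*

The shortfall $\delta$ in Theorem 5.2 is much larger than $1/M$. It is therefore a cost of the routing rule. Appendix A.4 proves both statements.

### 5.3 What bounded reweighting can gain or lose

A *gate of ratio $c$* is any weight vector, possibly depending on the current example, with $\max_k(q_k/\pi_k)\le c\min_k(q_k/\pi_k)$.

**Theorem 5.4** (Bounded gates). *Fix $c>1$. For every instance and gate of ratio $c$, some fixed pool has accuracy at least*

$$(1-o(1))\,\frac{\ln(c/(c-1))}{\ln M}$$

*times the gate's accuracy, as $M\to\infty$. The constant is optimal, even for gates whose accuracy tends to one.*

The proof works example by example. It therefore also covers any realized binary stream, including one with learned, time-varying candidates.

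**Theorem 5.5** (Failure on an accurate correction set). *Fix $\beta$ and $\gamma$. Assume exact scores and balanced labels in every regime. Suppose every candidate has risk at most $e$ in every regime, and every fixed pool has regime-averaged risk at most $e$. Then, as $M\to\infty$,*

$$U\le(1+o(1))\,\frac{e\ln M}{\ln\ln M}.$$

*For the uniform prior, there are such anchored instances with $e=(1+o(1))\ln\ln M/\ln M$ and $U\to1$.*

In these instances even the worst fixed pool is nearly always correct. The router favors the more accurate candidates in each regime and is nearly always wrong. Appendix A.5 proves both theorems.

## 6 Conclusion

For binary stationary regimes, FORTA's certified gain can be raised to within .01 of its two-regime limit. For large correction sets, (1) gives the limit of the softmax rule under the stated score conditions.

These are extremal results. The constructions use rare features of large norm and small pooled margins, and they make no prediction about benchmark data. Theorems 5.2, 5.4, and 5.5 are asymptotic. In particular, the $\ln\ln M/\ln M$ form needs $\ln M$ to be large relative to $\beta$. Multiclass and class-specific pools are not covered.

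## A Proofs and Supporting Analysis

### A.1 Proof of Proposition 4.1: realization

**Target logits.** Put $\tau=1/\lambda$ and relabel candidates so that $0=\tau_0<\cdots<\tau_{M-1}$. Place one separator between each consecutive pair and one after the last. The separators and the positive $\tau_k$ form knots $\theta_1<\cdots<\theta_{2M-1}=\Theta$.

For a table margin $s$, let $f_s$ be continuous and piecewise linear on $[0,\infty)$ with these knots. Set $f_s(\tau_k)=\sigma^{-1}(1/2+s_k)$, and set $f_s=0$ at the separators and beyond $\Theta$. Then

$$f_s(\tau)=\sum_jc_{s,j}(\theta_j-\tau)_+$$

for suitable coefficients. Let $C=\max_s\sum_j|c_{s,j}|$.

**Construction.** Take $w_0=(\theta_1,\ldots,\theta_{2M-1},1)$ and $A=\Lambda I$. Choose, in order, a small $\mu>0$ and

$$0<\eta<\frac\mu{20},\qquad0<\kappa<\min\Big\{\theta_1,\frac\eta{2C}\Big\},\qquad\Lambda>\frac{2\Theta C}\kappa.$$

Then choose $B$ so that $\tanh(B\kappa/2)\ge1-\kappa/(2\Theta)$ and $4M\Lambda/B\le\mu$. Write $\mathbf e_j$ for the coordinate vectors. Regime $r$ has three kinds of atoms.

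- For each $j<2M$, the feature $B\mathbf e_j$ has mass $2\Lambda/B$ and a fair label.
- The features $\pm\mathbf e_{2M}$ each have mass $\mu_r/2$ and label probability $\sigma(\pm u_r)$. Both $\mu_r\in[\mu/2,\mu]$ and $u_r\in[1,1.1]$ are distinct across regimes.
- The remaining mass follows the table. Entry $(s,y)$ has label $y$ and feature $(2y-1)(c_s,-\eta)$.

The first two kinds are auxiliary. They have balanced labels and total mass at most $3\mu$. The second kind makes the regimes differ in both marginal and conditional.

**The entire path.** For each finite $\lambda\ge0$, the auxiliary atoms make (3) strictly convex and coercive. Write its minimizer as $(v_1,\ldots,v_{2M})$. Stationarity, with the table atoms' gradient bounded coordinatewise, gives

$$|\mu_r(\sigma(v_{2M})-\sigma(u_r))+\lambda\Lambda(v_{2M}-1)|\le\eta,$$

$$|\chi_j(v_j)|\le\frac C\Lambda<\frac\kappa{2\Theta},\qquad\chi_j(v)=\tanh(Bv/2)+\lambda(v-\theta_j),\quad j<2M.$$

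Both $\sigma(1)-\sigma(1/2)$ and $\sigma(2)-\sigma(1.1)$ exceed .1. The first inequality therefore forces $1/2<v_{2M}<2$.

Put $\bar v_j=(\theta_j-\tau)_+$. If $\lambda\theta_j\ge1$, then $\lambda(\bar v_j-\theta_j)=-1$ and $\lambda\kappa\ge\kappa/\Theta$. If $\lambda\theta_j<1$, then $\bar v_j=0$ and $\lambda(\theta_j-\kappa)\le1-\kappa/\Theta$. In both cases,

$$\chi_j(\bar v_j+\kappa)\ge\frac\kappa{2\Theta},\qquad\chi_j(\bar v_j-\kappa)\le-\frac\kappa{2\Theta}.$$

Since $\chi_j$ is increasing, $|v_j-\bar v_j|<\kappa$. At $\lambda=\infty$, these conclusions hold by the choice of $w_0$. Hence, on every table atom and for every $\lambda\in[0,\infty]$,

$$f_s(\tau)-3\eta<(2y-1)Z^\top w_\lambda^r<f_s(\tau). \tag{7}$$

At $\tau_k$, the margin is within $\eta$ of $s_k$. This proves (a) for small $\mu$. For every $\tau$ there is an index $k$, independent of $s$, such that $f_s(\tau)$ is a nonnegative multiple of $f_s(\tau_k)$. By (7), the corresponding head errs whenever $s_k<0$. This proves (b).

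**Every fixed pool.** Consider a set $E$ of table entries for which no $q$ has $q^\top s\ge0$ throughout $E$. Compactness gives $\max_q\min_{s\in E}q^\top s<0$. There are finitely many such sets. For small $\eta$, no pool is correct throughout any of them after a margin change of at most $2\eta$. This gives the lower bound in (c). Applying the argument to $-s$ gives the upper bound.

**The router.** Couple each feedback example with a table example, so that they differ only when an auxiliary atom is drawn. The expected weight of these disagreements is at most $3\mu$.

If finitely many $\nu_i$ are positive, the two sets of scores agree with probability tending to one as $\mu\to0$. Otherwise both labels occur almost surely in the table sample. Macro-F1 is continuous at such confusion matrices, so the scores converge in probability. Exact scores converge by the same continuity. The routed margin thus converges in probability to its table value, which proves (d).

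**Finite replay and cycling regimes.** We follow the training-then-scoring argument in Appendix A.2 of Anonymous (2027). Fix a horizon $H$ and discard the first $\lceil W/m\rceil+H+2d+2$ batches of each segment. At any remaining batch, consider the current heads and the heads scored in the last $H$ releases. All were trained on $W$ labels from the current regime.

Strong convexity makes each head continuous in the finitely many atom frequencies. By a union bound, all these heads have margins within $2\eta$ of the table with probability tending to one as $W\to\infty$. Older feedback has weight at most $\rho^H$.

The two preceding arguments now apply uniformly to the remaining batches. Choose $\mu$ small and $H$ large, then $W$ large. Finally choose $D$ so that the discarded fraction is small. □

### A.2 Proofs of Lemmas 4.2 and 4.3: harmonic sampling

**A classical identity.** For a random walk $S_n=X_1+\cdots+X_n$ with i.i.d. steps, the Sparre Andersen–Spitzer identity (Feller, 1971, Section XII.7) states that

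$$P(S_n\le0\text{ for all }n\ge1)=e^{-I},\qquad I=\sum_{n\ge1}\frac{P(S_n>0)}n. \tag{8}$$

We need two consequences for bounded steps and $t>0$:

$$\mathbb EX^-=(1+t)\,\mathbb EX^+>0\ \Longrightarrow\ I\ge\ln(1+1/t), \tag{9}$$

$$X=V-(1+t),\quad V\ge0,\quad\mathbb EV=1\ \Longrightarrow\ I\le\ln(1+1/t). \tag{10}$$

In both cases the drift is negative, so $\overline S=\max_{n\ge0}S_n$ is integrable by Hoeffding's inequality. Put $\psi=P(\overline S>0)$, so that $I=-\ln(1-\psi)$. The recursion of Lindley (1952) gives $\overline S=(X_1+\overline S')^+$, where $\overline S'$ is a copy of $\overline S$ independent of $X_1$.

For (9), take expectations in $\overline S-\overline S'=X_1^+-\min\{\overline S',X_1^-\}$. This gives $\mathbb EX^+\le\psi\,\mathbb EX^-$, so $\psi\ge1/(1+t)$.

For (10), use the argument of Garsia (1965). Since $\overline S\le X_1\mathbf 1\{\overline S>0\}+\overline S'$, we have $\mathbb E[X_1;\overline S>0]\ge0$. Hence $(1+t)\psi\le\mathbb EV=1$.

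**Proof of Lemma 4.2.** Put $x_k=\pi_ks_k$ and let $X=x_K$ for a uniform index $K$. Given the sample size $n$, the sign of $Q^\top s$ is the sign of $S_n$.

Lower a smallest coordinate of $x$ until $\mathbb EX^-=(1+t)\mathbb EX^+$. A positive coordinate remains because $M\ge2$. This change can only decrease $P(S_n>0)$. Now

$$\mathbb EX=-t\,\mathbb EX^+,\qquad\mathbb EX^2\le M(\mathbb E|X|)^2=M(2+t)^2(\mathbb EX^+)^2.$$

Chebyshev's inequality gives $P(S_n>0)\le M(1+2/t)^2/n$. The terms with $n>N$ therefore contribute at most $M(1+2/t)^2/N$ to $I$. Subtract this from (9) and divide by $h_N$. □

**Construction for Lemma 4.3.** Set

$$\ell=\big\lceil(L+1/t+\Omega+1/\xi+\ln M)^8\big\rceil,\quad\zeta=\ell^{-1/4},\quad N=\lfloor M/\ell^3\rfloor,\quad c=1+t-2\zeta.$$

Then $\ell=M^{o(1)}$, $h_N\sim\ln M$, and $\zeta=o(t)$. Also $\Omega^2/\ell\le\zeta$ and $\Omega^2/\sqrt\ell\le\xi$.

A regime is a pair $(j,J)$ with $1\le j\le N$ and $|J|=Lj\ell$. Thus $|J|\le M/\ell$. An example has a fair label and an independent uniform subset $T\subset J$ of size $j\ell$. Up to the positive factor $1/(3M)$, its margins are

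$$s_k=\frac M{|T|}\mathbf 1\{k\in T\}-c,\qquad\text{so that}\qquad q^\top s=\frac1{|T|}\sum_{k\in T}Mq_k-c. \tag{11}$$

Since $M/|T|\ge\ell^2>c>0$, exactly the members of $T$ are correct. This proves (a).

**Reweighting succeeds.** For the weights in (c), $\bar\omega=M^{-1}\sum_k\omega_k$ lies in $[1,1+\Omega/\ell]$. Consequently,

$$\frac{1+(1-\gamma)(\omega_k-1)}{\bar\omega}\le Mq_k\le\Omega.$$

The mean of $Mq_k$ over $J$ is at least $(1+t)(1-\Omega/\ell)\ge c+\zeta$. Its mean over $T$ has this expectation and variance at most $\Omega^2/\ell$. Chebyshev's inequality gives $P_r(q^\top s\le0)\le\Omega^2/(\ell\zeta^2)\le\xi$. This proves (c).

**Every fixed pool fails.** First draw the regime at random. Give $j$ probability $1/(jh_N)$ and choose $J$ uniformly. Given $j$, the set $T$ is then uniform among all sets of $j\ell$ candidates. Generate it as the first $j\ell$ distinct values in an i.i.d. uniform sequence $K_1,K_2,\ldots$.

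The first $j(\ell+1)$ draws contain at most $2j^2\ell^2/M$ repeats in expectation. They contain $T$ unless there are more than $j$ repeats. By Markov's inequality, this exception has probability at most $2j\ell^2/M\le2/\ell$.

Fix $q$. Let $V_i$ be the mean of $Mq_K$ over the $i$th block of $\ell+1$ draws. These variables are i.i.d., nonnegative, and have mean one. Outside the exception, (11) and $q^\top s\ge0$ imply

$$\frac1j\sum_{i\le j}V_i\ge\frac{c\ell}{\ell+1}>1+t-3\zeta.$$

Apply (10), and then concavity of $x\mapsto\ln(1+x)$:

$$P(q^\top s\ge0)\le\frac2\ell+\frac1{h_N}\ln\Big(1+\frac1{t-3\zeta}\Big)\le\frac2\ell+(1+o(1))\frac{\ln(1+1/t)}{\ln M}. \tag{12}$$

**Reducing the number of regimes.** Draw $n=M^2$ independent regimes and one example from each. For a class of VC dimension $M$, the expected uniform deviation of empirical probabilities is at most $2\sqrt{\ln(2(n+1)^M)/n}$ (Devroye & Lugosi, 2001, Chapters 3–4). For the halfspaces $\{s:q^\top s\ge0\}$, this is $O(\sqrt{\ln M/M})=o(\xi)$.

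Averaging over the examples given their regimes cannot increase the expected deviation, by Jensen's inequality. Some choice of $M^2$ regimes therefore satisfies (12) for all $q$, up to $o(\xi)$. Since $2/\ell=o(\xi)$, this proves (b). Parts (a) and (c) hold in every regime. □

### A.3 Proof of Theorem 5.1: two regimes

**Upper bound.** One regime has routed accuracy at least $1-U$. The weights are independent of the current example, so some constant $q$ is at least as accurate there. This pool has average accuracy at least $(1-U)/2$. Hence $R^*_{\rm fixed}-U\le(1-U)/2$.

**Construction.** Each regime has two equally likely examples. With $\eta=10^{-4}$, the margins are one quarter of the following entries.

| Example | Label | Source | Candidate 1 | Candidate 2 |
|---|---|---|---|---|
| $A_1$ | 1 | $-.56$ | $1$ | $-\eta$ |
| $A_2$ | 0 | $.55$ | $-\eta$ | $-1$ |
| $B_1$ | 1 | $-.56$ | $-\eta$ | $1$ |
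| $B_2$ | 0 | $.55$ | $-1$ | $-\eta$ |

Every candidate has accuracy at most $1/2$ in each regime.

Rows $A_1$ and $B_2$ sum to $(-.01,0,-2\eta)$. Nonnegative margins on both would force $q=(0,1,0)$, which fails on $B_2$. The same argument applies to $B_1$ and $A_2$. Every fixed pool thus has a negative margin on at least two rows.

**Routed risk.** By symmetry, consider regime $A$. Let $u=1/2+v$ be the feedback weight of $A_1$. Candidate 1 always predicts one, the source always predicts zero, and $\widehat F_2=0$. For $0<u<1$,

$$\widehat F_1=\frac u{1+u},\qquad\widehat F_0=\frac{1-u}{2-u},\qquad\widehat F_1-\widehat F_0=\frac{2v}{9/4-v^2}.$$

At $u=0$ and $u=1$, the difference is $-1$ and $1$. It is therefore odd and increasing in $v$ throughout. At $v=.08$, we have $32(\widehat F_1-\widehat F_0)<\ln9.8$.

Let $x$ be the softmax vector in (2). Since $\max\{\widehat F_0,\widehat F_1\}\ge1/3$, we have $x_2\le5.75e^{-32/3}<.00014$ and $\widehat q_2<.0094$.

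If $v\ge-.08$, then $\widehat q_1/\widehat q_0\ge5.75/9.8>.586$. As $\widehat q_0+\widehat q_1>.99$, this gives $\widehat q_1-.56\widehat q_0>.01$. The margin on $A_1$ is positive.

If $v\le.08$, then $x_1/x_0\le56.35$. This gives $x_0>.0174$, $\widehat q_0>.0186$, and $.55\widehat q_0>.0102>\widehat q_2+\eta$. The margin on $A_2$ is positive.

The symmetry of $v$ now gives $P(\widehat q^\top s\le0)\le P(v>.08)$. Bentkus & Dzindzalieta (2015, Theorem 1.1) prove that a weighted Rademacher sum of variance at most one exceeds $z$ with probability at most $3.18(1-\Phi(z))$, where $\Phi$ is the standard normal distribution function. Infinite sums follow by taking limits. Here $2v$ is such a sum with variance below $1/296$, and $.16\sqrt{296}>2.75$. Therefore

$$P(v>.08)\le3.18\,(1-\Phi(2.75))<.0095.$$

Apply Proposition 4.1 with $\epsilon<10^{-4}$. □

### A.4 Proofs of Theorem 5.2 and Proposition 5.3: many regimes

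**Scores and accuracy.** Consider a normalized confusion matrix with accuracy $x$, and put $z=\mathrm{TP}-\mathrm{TN}$. When both true classes are present, the two class scores are $1-(1-x)/(1\pm z)$. Their average is

$$F=1-\frac{1-x}{1-z^2}, \tag{13}$$

as in equation (12) of Anonymous (2027). Since $|z|\le x$, we get $x/2\le F\le x$. With only one true class, $F=2x/(1+x)$. Thus $x/2\le F\le2x$ in all cases.

**Size of $\delta$.** Equation (1) and $\beta\ge1$ give $\delta\to0$. At least one of its last two factors is at least one, so $\delta\ge\ln2/\max\{\beta,\ln M\}=M^{-o(1)}$. Also,

$$e^{\beta\delta}-1\le\frac1{(1-\gamma)\delta\ln M}\le M^{o(1)}.$$

In case (i), $e^{\beta\delta}\to1$, so $\delta\ln M\to\infty$.

**Upper bound: the router's reach.** Let $a_r$ be the largest candidate accuracy in regime $r$. Put $a=\mathbb E_ra_r$ and $b=1-R^*_{\rm fixed}$. Fix $\epsilon\in(0,1)$ and suppose

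$$U+\max\{a,b\}\le(1-\epsilon)\delta. \tag{14}$$

We show that this is impossible for large $M$.

Write $\omega_k=e^{\beta\widehat F_k}\ge1$. Then $\mathbb E\omega_k\le e^{\beta'a_r}$ in regime $r$, for the following choice of $\beta'$. In case (ii), take $\beta'=\beta$. In case (i), independence and $F\le2x$ give

$$\mathbb E\omega_k\le\prod_i\big(1+a_r(e^{2\beta\nu_i}-1)\big)\le e^{\beta'a_r},\qquad\beta'=\sum_i(e^{2\beta\nu_i}-1)\in[2\beta,e^{2\beta}].$$

By (2),

$$\widehat q_k\propto\pi_k\big(1+\kappa(\omega_k-1)\big),\qquad\kappa=\frac{1-\gamma}{1-\gamma+\gamma\,\pi^\top\omega}\le1-\gamma.$$

A correct routed prediction has $\widehat q^\top s\ge0$. It therefore requires

$$\pi^\top s^--\pi^\top s^+\le(1-\gamma)\sum_k\pi_ks_k^+(\omega_k-1). \tag{15}$$

Put $g=1-\sqrt\delta$ and $\eta=\delta/\ln M$. Let $\mathcal E$ be the set of regime–example pairs on which the router is correct with probability at least $g$ over its feedback. Since $U\le\delta$, Markov's inequality gives $P(\mathcal E)\ge g$. The right side of (15) is nonnegative. Taking its expectation shows that, on $\mathcal E$,

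$$\pi^\top s^-\le(1+t_r)\,\pi^\top s^+,\qquad t_r=\frac{(1-\gamma)(e^{\beta'(a_r+\eta)}-1)}g\ge(1-\gamma)\eta.$$

**Upper bound: a competing fixed pool.** Take

$$N=\Big\lceil\frac M\eta\Big(1+\frac2{(1-\gamma)\eta}\Big)^2\Big\rceil,\qquad\text{so that}\qquad h_N\sim\ln M.$$

By Lemma 4.2, the harmonic pool is correct on each member of $\mathcal E$ with probability at least $(\ln(1+1/t_r)-\eta)/h_N$. This includes $s=0$, where every pool agrees with the router and is correct. The harmonic pool is independent of the example, so its average accuracy is at most $b$.

Define

$$\varphi(x)=\ln\Big(1+\frac g{(1-\gamma)(e^{\beta'x}-1)}\Big)=\ln\Big(1+\frac g{1-\gamma}\sum_{j\ge1}e^{-j\beta'x}\Big).$$

The second form shows that $\varphi$ is decreasing and convex. By (14), $a/g+\eta\le\delta$ for large $M$. Jensen's inequality conditional on $\mathcal E$ gives

$$b\,h_N\ge g\,\varphi(a/g+\eta)-\eta\ge g\,\varphi(\delta)-\eta.$$

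In case (ii), (1) gives $\varphi(\delta)=\ln(1+g(M^\delta-1))\ge g\delta\ln M$. In case (i), the ratio $(e^{\beta\delta}-1)/(e^{\beta'\delta}-1)$ is bounded away from zero. Hence $\varphi(\delta)\ge\delta\ln M-O(1)$, where $\delta\ln M\to\infty$.

In both cases $b\ge(1-o(1))\delta$. This contradicts (14) and proves (5).

**Sharpness.** Apply Lemma 4.3 with $L=\lfloor1/\delta\rfloor$ and $\xi=\delta/\ln M$. Candidates outside $J$ are always wrong, so they have $\omega_k=1$.

In case (ii), fair independent labels give $z=0$ in (13). Thus $\omega_k=e^{\beta/L}$ on $J$, and $\delta\le1/L\le2\delta$. Take $\Omega=e^{2\beta\delta}$ and $t=(1-\gamma)(e^{\beta\delta}-1)$. Equation (1) gives $\ln(1+1/t)=\delta\ln M$.

In case (i), each feedback example makes exactly a fraction $1/L$ of $J$ correct. The mean empirical accuracy over $J$ is therefore $1/L$ for every feedback sample. Since $F\ge x/2$, the mean of $\omega_k-1$ over $J$ is at least $\beta\delta/2$. Take $\Omega=e^\beta$ and $t=(1-\gamma)\beta\delta/2$. Then $\ln(1+1/t)=\delta\ln M+O(1)$.

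In both cases, part (c) of the lemma bounds the routed error by $\xi=o(\delta)$. Parts (a) and (b) bound the comparators' accuracies by $(1+o(1))\delta$. Proposition 4.1 with $\epsilon=\xi$ proves (6). □

**Proof of Proposition 5.3.** A pool can be correct only if some candidate is correct. Hence $1-U\le Ma$, and $G\le1-U-a\le1-1/M$.

For attainment, index regimes by $r\in\{1,\ldots,L\}^M$ and use weights $q_k^r\propto(2M^2)^{r_k}$. Draw a uniform index $k$ and an independent fair label. Up to scaling, set $s_k=M/q_k^r$ and $s_j=-1/q_j^r$ for $j\ne k$. Each candidate has accuracy $1/M$, and $q^r$ is always correct.

Fix $q$ and put $x_j=q_j/q_j^r$. Nonnegative margins for two indices $k\ne k'$ require $x_k,x_{k'}>0$ and $x_k/x_{k'}\in[1/M,M]$. At most one value of $r_k-r_{k'}$ permits this. Thus $P(q^\top s\ge0)\le1/M+M^2/L$. Apply Proposition 4.1(a)–(c), and let $L\to\infty$ and $\epsilon\to0$. □

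### A.5 Proofs of Theorems 5.4 and 5.5: gates and losses

**Proof of Theorem 5.4.** If a gate of ratio $c$ is correct, then $\pi^\top s^-\le c\,\pi^\top s^+$. If also $s=0$, every pool is correct. Otherwise apply Lemma 4.2 with $t=c-1$ and $N=\lceil M\ln M\rceil$. Averaging over examples gives the bound.

For sharpness, use Lemma 4.3 with $L=2$, $t=c-1$, $\Omega=c$, $\gamma=0$, and $\xi=1/\ln^2M$. The gate with $\omega=c$ on $J$ and $\omega=1$ elsewhere has accuracy at least $1-\xi$. Proposition 4.1(a) and (c) turn the table into an instance. □

**Proof of Theorem 5.5: upper bound.** Put $e_0=\ln\ln M/\ln M$. The claim is trivial if $e>e_0$, so assume $e\le e_0$.

Balanced labels give $|z|\le1-x$ in (13). All scores thus lie in $[1-2e_0,1]$, and the router is a gate of ratio $1+t=e^{2\beta e_0}$. Whenever it errs, $\pi^\top s^+\le(1+t)\pi^\top s^-$.

If $s=0$, every pool makes the same error. Otherwise apply Lemma 4.2 to $-s$, with $N=\lceil M(1+2/t)^2\rceil$. Here $\ln(1+1/t)\sim\ln\ln M$ and $h_N\sim\ln M$. The harmonic pool therefore errs with probability at least $(1-o(1))e_0$ on each routed error. Its risk is at most $e$, so $e\ge(1-o(1))e_0U$.

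**Construction.** Set

$$\alpha=\xi=\frac1{\ln M},\quad L=\lceil\ln^2M\rceil,\quad\Omega=\exp\Big\{\beta\Big(\alpha-\frac{1-\alpha}L\Big)\Big\},\quad t=(1-\gamma)(\Omega-1).$$

Then $t=\Theta(1/\ln M)$. Modify each regime of Lemma 4.3 as follows. With probability $1-\alpha$, draw an example and negate its margins. With probability $\alpha$, draw a fair label and use margins $1/4$ on $J$ and $-1/4$ elsewhere.

Members of $J$ have risk $(1-\alpha)/L$. All other candidates have risk $\alpha$. By part (b) of the lemma, every fixed pool has a nonpositive margin with probability at most $\alpha+\xi+(1+o(1))e_0=(1+o(1))e_0$.

Exact scores equal accuracies in this table. The softmax therefore favors $J$ by the factor $\Omega$. By part (c), the routed margin is negative with probability at least $(1-\alpha)(1-\xi)\to1$. Proposition 4.1 with $\epsilon=\xi$ completes the proof. □
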